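# The Minimax Rate of Low Separation Rank Tensor Generalized Linear Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Taki, Sarwate and Bajwa gave a minimax lower bound for generalized linear models whose coefficient tensor has Low Separation Rank (LSR). Their bound is proportional to the number of parameters, and its tightness was left open. We show that the number of parameters does not determine the risk, and we find the quantity that does. Each factor parameter must be weighted by a logarithm, which is of order $\log K$ for a tensor with $K$ equal modes, and the total must be truncated at the ambient dimension. We prove the resulting lower bound for every Gaussian design and all orders, dimensions, core sizes and separation ranks. For bounded signals and well-conditioned designs, constrained maximum likelihood attains it up to a constant that depends on none of these sizes. In linear regression with large signals, the risk can exceed the parameter-count prediction by a power of $K$. Sharp rates for the Tucker, CP and block term models follow.

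## 1 Introduction

A generalized linear model (GLM) with covariates in $\mathbb R^{m_1\times\dots\times m_K}$ has $\tilde m=\prod_km_k$ coefficients, often many more than there are samples. Low-rank models reduce this number. In the LSR model of Taki, Sarwate and Bajwa (2023), the coefficient is a sum of $S$ Tucker tensors that share one core of size $r_1\times\dots\times r_K$. Put
$$\tilde r=\prod_kr_k,\qquad p_k=(m_k-1)r_k,\qquad p=\sum_kp_k .$$
The model then has about $D=\tilde r+Sp$ parameters. The main theorem of that paper states that the minimax squared error from $n$ samples satisfies
$$\varepsilon^*\ge\frac{Sp/16+\prod_k(r_k-1)-1}{128\,M_0\|\Sigma_x\|_2\,n},\tag{1}$$
where $\Sigma_x$ is the design covariance and $M_0$ bounds the mean response. The authors gave numerical evidence that (1) is tight and left a proof for future work.

We show that the risk is governed by
$$\mathfrak D=\min\{\tilde m,\ \tilde r+SH\},\qquad H=\sum_{k=1}^Kp_k\log\frac{ep}{p_k}.\tag{2}$$
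One has $p\le H\le p\log(eK)$, with equality on the right when the $p_k$ are equal.

### 1.1 Contributions

First, we prove a lower bound of order $\mathfrak D/n$ with explicit constants (Theorem 1). It exceeds (1) by an unbounded factor, and it replaces the largest eigenvalue of $\Sigma_x$ by the average eigenvalue. It covers every $S$, including the overcomplete range $Sr_k>m_k$. It needs no bound on the mean response, so it applies to linear and Poisson regression as well as logistic regression.

Second, we prove a matching upper bound for maximum likelihood (Theorem 2). No incoherence or conditioning of the summands is assumed, although they may cancel almost completely.

Third, for linear regression at an arbitrary signal radius, we show that the risk grows exponentially in $\mathfrak D/n$ (Theorem 3). When $n$ is a constant multiple of $D$, it can therefore be polynomially large in $K$.

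### 1.2 Relation to Prior Work

To our knowledge, (1) is the best previous lower bound for the LSR model, and no matching upper bound was known. The recent work of Liang and Li (2026) on this model concerns computation. For Tucker tensors of fixed order, the parameter count gives the correct rate (Zhang et al., 2020; Han, Willett and Zhang, 2022). For CP tensors, Suzuki (2015) obtained bounds that match up to logarithms. The bounds of López et al. (2025) for Poisson CP models differ by a rank factor and logarithms.

A factor $\log K$ appears in known upper bounds, such as the restricted isometry theorem of Rauhut, Schneider and Stojanac (2017). It is also known to occur in rank-one Gaussian problems. The threshold of the symmetric spiked tensor model grows as $\sqrt{\log K}$ (Montanari, Reichman and Zeitouni, 2015; Perry, Wein and Bandeira, 2020), and Dartois and McKenna (2026) study related injective norms. Like the second moment method for spiked tensors, our lower bound rests on exponential moments of an overlap. The new steps are the passage to sums of arbitrarily many terms and the treatment of general cores and unequal modes.

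Our upper bounds adapt known tools. Bounding a supremum through the dimension of a polynomial space appears in Barvinok (2002), and in the norming sets of Altschuler and Parrilo (2023) and Zhang and Kileel (2025). The general bounds of Zhang and Kileel (2023, 2025) contain the logarithm of a dimension. Counting degrees separately in each mode yields (2) instead. For the curvature of the likelihood we use the small-ball method of Mendelson (2015).

### 1.3 Organization

Sections 2 and 3 fix the notation and the problem. Section 4 states and proves the theorems, and Section 5 concludes. The lemmas are proved in the appendix.

## 2 Preliminaries

We identify tensors with their vectorizations and write $\|\cdot\|$ for the Euclidean or Frobenius norm. Logarithms are natural, and $c,C$ denote positive absolute constants. The set of $m\times r$ matrices with orthonormal columns is $\mathbb O^{m\times r}$.

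**Definition 1 (LSR tensors).** Let
$$\mathcal P=\Big\{\sum_{s=1}^S(U_{K,s}\otimes\dots\otimes U_{1,s})\,g:\ g\in\mathbb R^{\tilde r},\ U_{k,s}\in\mathbb O^{m_k\times r_k}\Big\},\qquad\mathcal B_d=\{b\in\mathcal P:\|b\|<d\}.$$

The set $\mathcal P$ is a cone. Throughout, $K\ge2$, $m_k\ge2$, $1\le r_k\le m_k$ and $r_k\le\tilde r/r_k$. The last condition loses nothing. The mode-$k$ rank of a core is at most $\tilde r/r_k$, so a larger $r_k$ can be reduced to this value without changing $\mathcal P$.

If $U$ is uniform on $\mathbb O^{m\times r}$, then $\mathbb E\,UAU^\top=\operatorname{tr}(A)I/m$. Hence, for independent uniform $U_k$ and any unit vector $g$,
$$v=(U_K\otimes\dots\otimes U_1)g\quad\text{satisfies}\quad\|v\|=1,\qquad\mathbb E\,vv^\top=I/\tilde m.\tag{3}$$

We use two standard facts about mutual information and Kullback–Leibler divergence. For any reference law $\nu$,
$$\mathbb I(A;B)\le\mathbb E\,\mathrm{KL}(\mathbb P_{B|A}\|\nu),\qquad \mathrm{KL}(\nu'\|\nu)\ge\mathbb E_{\nu'}f-\log\mathbb E_\nu e^f.\tag{4}$$

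## 3 Problem Statement

The data $Y=(x_i,y_i)_{i\le n}$ are i.i.d., with $x_i\sim\mathcal N(0,\Sigma_x)$. Given $x_i$, the response has density $\exp(\eta_iT(y)-a(\eta_i))$ with respect to a fixed measure, where $\eta_i=\langle b,x_i\rangle$. The cumulant function $a$ is finite on $\mathbb R$, and $a''>0$. The minimax risk is
$$\varepsilon^*=\inf_{\hat b}\sup_{b\in\mathcal B_d}\mathbb E\|\hat b-b\|^2.$$
The constrained maximum likelihood estimator $\hat b_{\rm ML}$ is any measurable minimizer of $\sum_i[a(\langle b',x_i\rangle)-T(y_i)\langle b',x_i\rangle]$ over $b'$ in the closure of $\mathcal B_d$.

Let $\bar\sigma^2=\operatorname{tr}(\Sigma_x)/\tilde m$, $R=d\|\Sigma_x\|_2^{1/2}$ and $\xi\sim\mathcal N(0,1)$.

**Assumption 1.** The number $M=\sup_{0\le\tau\le R}\max\{\mathbb E\,a''(\tau\xi),\ \mathbb E\,\xi^2a''(\tau\xi)\}$ is finite.

We have $M=1$ for linear regression with unit noise variance, $M=1/4$ for logistic regression, and $M=(1+R^2)e^{R^2/2}$ for Poisson regression.

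## 4 Minimax Lower Bounds and Their Tightness

**Theorem 1.** *Let*
$$Q=\max\Big\{\frac{\tilde r}2,\ \min\Big\{\frac{\tilde m}{16},\ S\max\Big(\frac p{41},\frac H{2200}\Big)\Big\}\Big\}.\tag{5}$$
*Under Assumption 1, for all $n,S\ge1$ and $d>0$,*
$$\varepsilon^*\ \ge\ \frac1{16}\Big(\frac{M\bar\sigma^2n}Q+\frac{12}{d^2}\Big)^{-1}\ \ge\ \frac1{36000}\min\Big\{d^2,\ \frac{\mathfrak D}{M\bar\sigma^2n}\Big\}.$$

To compare with (1), suppose that $Sp\le2\tilde m$ and $d^2\ge24Q/(M\bar\sigma^2n)$. Then $Q\ge\tilde r/4+Sp/82$, so the first bound is at least $(Sp/16+\tilde r)/(128M\bar\sigma^2n)$. Thus the numerical constants of (1) are retained.

Some truncation in $d$ and in $\tilde m$ is necessary. The zero estimator has risk at most $d^2$, and Theorem 2 below gives risk $O(\tilde m/n)$ however large $S$ is.

**Corollary 1.** *The final bound of Theorem 1, and all results of Section 4.1, also hold for:*

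- *Tucker tensors, with $S=1$;*
- *tensors of CP rank at most $S$, with all $r_k=1$;*
- *block term tensors, that is, sums of $S$ Tucker tensors with separate cores, with $\tilde r$ replaced by $S\tilde r$.*

Table 1 gives the resulting orders when $m_k=m$ and $r_k=r$.

| Model | Parameter count | Order of $\mathfrak D$ |
|---|---|---|
| CP | $SKm$ | $\min\{m^K,\ SKm\log K\}$ |
| Tucker | $r^K+Kmr$ | $r^K+Kmr\log K$ |
| LSR | $r^K+SKmr$ | $\min\{m^K,\ r^K+SKmr\log K\}$ |
| Block term | $Sr^K+SKmr$ | $\min\{m^K,\ Sr^K+SKmr\log K\}$ |

*Table 1: The logarithm multiplies the factor term but not the core term.*

### 4.1 Tightness of Theorem 1

**Theorem 2.** *Let Assumption 1 hold, let $\Sigma_x\succ0$, and put $\mu=\min_{|\eta|\le8R}a''(\eta)$. If $n\ge C\mathfrak D$, then*
$$\sup_{b\in\mathcal B_d}\mathbb E\|\hat b_{\rm ML}-b\|^2\le\frac{CM\,\mathfrak D}{\mu^2\lambda_{\min}(\Sigma_x)\,n}+4d^2e^{-n/32}.$$

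**Corollary 2.** *Consider linear, logistic or Poisson regression. Suppose that $d\le d_0$ and that the eigenvalues of $\Sigma_x$ lie in $[\lambda_0^{-1},\lambda_0]$. For all $n,K,S,(m_k),(r_k)$,*
$$\varepsilon^*\asymp\min\{d^2,\ \mathfrak D/n\},$$
*with constants depending only on $d_0$ and $\lambda_0$. The estimator $\hat b_{\rm ML}$ attains this rate.*

*Proof.* The lower bound is Theorem 1. The loss of $\hat b_{\rm ML}$ never exceeds $4d^2$, which settles the case $n<C\mathfrak D$. For larger $n$, use also Theorem 2 and $e^{-n/32}\le32/n$. ∎

In linear regression the restriction on the radius can be removed.

**Theorem 3.** *Consider linear regression with unit noise variance and $\Sigma_x=I$. For all $n$ and $d$,*
$$\varepsilon^*\ge c\min\{d^2,\ e^{c\mathfrak D/n}-1\}.$$
*If $\tilde r+SH\le\tilde m$ and $n\ge24D$, then for all $d$,*
$$\varepsilon^*\le\min\{d^2,\ e^{C\mathfrak D/n}-1\}.$$

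For example, take $S=1$, $r_k=1$, $m_k=m$, $n=24D$ and $K$ large. The parameter count predicts a bounded risk. For large $d$, the risk in fact lies between $K^c$ and $K^C$.

### 4.2 Roadmap for Proof of Theorem 1

The logarithm has a simple source. Turning every factor of a unit rank-one tensor by an angle $K^{-1/2}$ moves the tensor by a constant. Constant relative accuracy therefore requires about $\log K$ bits per parameter. Since $\mathcal P$ is a cone, such tensors occur at every noise level.

A packing of sums of $S$ terms is hard to build, because the terms interfere. We draw the terms at random instead. Lemma 1 treats them as users of a Gaussian multiple access channel, each regarding the others as noise. This reduces the problem to overlaps between two terms. Lemmas 2 and 3 bound these overlaps, and Lemma 4 constructs the priors.

### 4.3 Proof of Theorem 1

For independent random vectors $v_1,\dots,v_L$, define
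$$\Lambda_s(u)=\log\mathbb E\,e^{\langle u,v_s\rangle},\qquad\Psi(\theta)=\sum_{s,s'=1}^L\mathbb E\,\Lambda_{s'}(\theta v_s).$$

**Lemma 1.** *Let $v_1,\dots,v_L$ be independent, centered, random unit vectors with sum $v$. For any observation $Y$, any estimator $\hat v(Y)$ and any $\theta>0$,*
$$\mathbb E\|\hat v-v\|^2\ge L-\frac2\theta\big(\mathbb I(v;Y)+\Psi(\theta)\big).$$

**Lemma 2.** *Let $U$ be uniform on $\mathbb O^{m\times r}$ with $m\ge2$, and let $\|A\|=1$. Put $X=\langle A,U\rangle/\sqrt r$ and $u=(m-1)r$. For all integers $l\ge0$ and real $\theta$,*
$$\mathbb EX^{2l+2}\le\Big(1+\frac u{4l+2}\Big)^{-1}\mathbb EX^{2l},\qquad\mathbb E\,e^{\theta X}\le e^{\theta^2/u}.$$

**Lemma 3.** *Suppose that either (a) $\max_kp_k\le p/5$ and $0<\theta\le p/41$, or (b) $H\ge53p$ and $0<\theta\le H/53$. Then one of the two sets of modes $J=\{2,4,\dots\}$ and $J=\{3,5,\dots\}$ satisfies*
$$f_J(l):=\sum_{k\in J}\sum_{i=1}^l\log\Big(1+\frac{p_k}{6i}\Big)\ge2l\log\frac{e\theta}{2l}\qquad\text{for all integers }l\ge1.\tag{6}$$

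Call a number $Q>0$ *admissible* if there are a random element $W$ and random unit vectors $v_1,\dots,v_L$, for some $L\ge1$, such that:

1. given $W$, the $v_s$ are independent and symmetric;
2. $\mathbb E\,v_sv_s^\top=I/\tilde m$ for each $s$, and $v=\sum_sv_s\in\mathcal P$;
3. $\mathbb E\,\Psi_W(Q/L)\le Q/4$, where $\Psi_W$ is $\Psi$ computed conditionally on $W$.

**Lemma 4.** *The number $Q$ in (5) is admissible.*

*Proof of Theorem 1.* Take the prior of Lemma 4 and set $b=\delta v/\sqrt L$, with $\delta>0$. Then $\mathbb E\,bb^\top=\delta^2I/\tilde m$. Conditional independence and symmetry give
$$\mathbb E\|v\|^4=L^2+2\sum_{s\ne s'}\mathbb E\langle v_s,v_{s'}\rangle^2\le3L^2.$$
Generate the data from $b^\circ=b\,1\{\|b\|<d\}$, which belongs to $\mathcal B_d$.

By projection, it suffices to consider estimators with $\|\hat b\|\le d$. On the event $\|b\|\ge d$ we then have $\|\hat b-b\|^2\le4\|b\|^4/d^2$. Therefore
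$$\mathbb E\|\hat b-b^\circ\|^2\ge\mathbb E\|\hat b-b\|^2-12\delta^4/d^2.$$
Apply Lemma 1 conditionally on $W$ with $\theta=Q/L$, and average over $W$. This gives
$$\varepsilon^*\ge\delta^2\Big(\frac12-\frac{2\,\mathbb I(v;Y\mid W)}Q-\frac{12\delta^2}{d^2}\Big).\tag{7}$$

Let $\mathbb P_\beta$ be the law of one sample with coefficient $\beta\in\mathcal B_d$. Put $\tau^2=\beta^\top\Sigma_x\beta\le R^2$ and $\eta=\tau\xi$. Then
$$\mathrm{KL}(\mathbb P_\beta\|\mathbb P_0)=\mathbb E[\eta a'(\eta)-a(\eta)+a(0)]=\tau^2\int_0^1t\,\mathbb E[\xi^2a''(t\tau\xi)]\,dt\le\frac{M\tau^2}2.$$
By (4), $\mathbb I(v;Y\mid W)\le nM\bar\sigma^2\delta^2/2$. Choosing $\delta^2=\frac14(M\bar\sigma^2n/Q+12/d^2)^{-1}$ in (7) proves the first inequality. The second follows from $Q\ge\mathfrak D/2202$ and $16(2202+12)<36000$. ∎

### 4.4 Proofs of Theorems 2 and 3

Fix $b\in\mathcal B_d$. For a matrix $A$ with $\tilde m$ columns, let $\mathcal U_A$ be the closure of
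$$\{A(b'-b)/\|A(b'-b)\|:\ b'\in\mathcal P,\ A(b'-b)\ne0\}.$$
Write $\mathfrak D_0=\tilde r+SH$, and note that $\mathfrak D_0\ge D\ge3$.

**Lemma 5.** *Let $z\ge1$ and let $t\le z\mathfrak D_0$ be a positive integer. There are $u_1,\dots,u_h\in\mathcal U_A$, with $\log h\le7\mathfrak D_0+2D\log z$, such that every homogeneous polynomial $f$ of degree $t$ satisfies*
$$\sup_{\mathcal U_A}|f|\le\sum_{j=1}^h|f(u_j)|.$$
*Moreover, $\mathbb E\sup_{u\in\mathcal U_A}\langle Z,u\rangle^2\le C\mathfrak D$ for a standard Gaussian vector $Z$.*

*Proof of Theorem 2.* Write $x_i=\Sigma_x^{1/2}z_i$ and $\Sigma_x^{1/2}b=\tau\mathbf e$, where $\mathbf e$ is a unit vector and $0\le\tau\le R$. Set
$$\xi_i=\langle z_i,\mathbf e\rangle,\qquad\zeta_i=T(y_i)-a'(\eta_i),\qquad\Delta=\Sigma_x^{1/2}(\hat b_{\rm ML}-b).$$
Let $\mathcal U=\mathcal U_{\Sigma_x^{1/2}}$ and $w^2=\mathbb E\sup_{\mathcal U}\langle Z,u\rangle^2\le C\mathfrak D$. Optimality of $\hat b_{\rm ML}$ gives
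$$\frac1n\sum_i\big[a(\eta_i+\langle\Delta,z_i\rangle)-a(\eta_i)-a'(\eta_i)\langle\Delta,z_i\rangle\big]\le\|\Delta\|\,\Xi,\tag{8}$$
where $\Xi=\sup_{u\in\mathcal U}|\frac1n\sum_i\zeta_i\langle z_i,u\rangle|$.

*The noise term.* Decompose $z_i=\xi_i\mathbf e+z_i^\perp$, where $z_i^\perp$ is independent of $(\xi_i,y_i)$. The variables $\zeta_i\xi_i$ are centered, and both $\mathbb E\zeta_i^2$ and $\mathbb E\zeta_i^2\xi_i^2$ are at most $M$. Given $\zeta$, the vector $\sum_i\zeta_iz_i^\perp$ has the law of $\|\zeta\|Z^\perp$. Jensen's inequality gives $\mathbb E\sup_{\mathcal U}\langle Z^\perp,u\rangle^2\le w^2$. Hence
$$\mathbb E\,\Xi^2\le2M(1+w^2)/n.$$

*The curvature term.* Let $\chi:\mathbb R\to[0,1]$ be 4-Lipschitz, equal to 1 for $\frac12\le|t|\le2$, and equal to 0 unless $\frac14\le|t|\le3$. Put
$$F(u)=\frac1n\sum_i1\{|\xi_i|\le2\}\,\chi(\langle z_i,u\rangle).$$
For unit $u$, we have $\mathbb EF(u)\ge\mathbb P(\frac12\le|\xi|\le2)-\mathbb P(|\xi|>2)>\frac12$. Symmetrization and the contraction inequality give $\mathbb E\sup_{\mathcal U}(\mathbb EF-F)\le8w/\sqrt n$. This is at most $1/8$ when $n\ge C\mathfrak D$. By the bounded differences inequality, $\inf_{\mathcal U}F\ge1/4$ with probability at least $1-e^{-n/32}$.

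On this event, at least $n/4$ indices satisfy
$$|\eta_i|\le2R,\qquad\|\Delta\|/4\le|\langle\Delta,z_i\rangle|\le3\|\Delta\|\le6R.$$
For each of them the summand in (8) is at least $\mu\|\Delta\|^2/32$. The other summands are nonnegative. Thus $\|\Delta\|\le128\,\Xi/\mu$. Off the event, the loss is at most $4d^2$. Taking expectations and using $\|\hat b_{\rm ML}-b\|^2\le\|\Delta\|^2/\lambda_{\min}(\Sigma_x)$ completes the proof. ∎

*Proof of Theorem 3.* For the lower bound, apply (4) with the reference law under which $y_i\sim\mathcal N(0,1+\delta^2)$ independently of $x_i$. Since $\mathbb E\langle b^\circ,x_i\rangle^2\le\delta^2$, this gives $\mathbb I(v;Y\mid W)\le\frac n2\log(1+\delta^2)$. With $\delta^2=\min\{d^2/96,\ e^{Q/(4n)}-1\}$, inequality (7) yields $\varepsilon^*\ge\delta^2/8$.

For the upper bound, the zero estimator gives $d^2$. Let $\mathbf X$ be the $n\times\tilde m$ design matrix and $q(u)=\|\mathbf Xu\|^2/n$. Let $q_-$ and $q_+$ be the minimum and maximum of $q$ on $\mathcal U_I$. The error $\Delta=\hat b_{\rm ML}-b$ satisfies $\|\mathbf X\Delta\|^2\le2\langle\zeta,\mathbf X\Delta\rangle$, where the noise $\zeta$ is standard Gaussian and independent of $\mathbf X$. Lemma 5 with $A=\mathbf X$ gives $\mathbb E[\|\mathbf X\Delta\|^2\mid\mathbf X]\le C\mathfrak D$. Consequently,
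$$\mathbb E\|\Delta\|^2\le C(\mathfrak D/n)\,\mathbb E\,q_-^{-1}.\tag{9}$$

Here $\mathfrak D=\mathfrak D_0$. Apply Lemma 5 with $A=I$ and $z=2$ to $q^t$, where $t=\lfloor\mathfrak D\rfloor$. Since $\mathbb E\,q(u)^t\le(1+2t/n)^t$ for each unit $u$, we obtain $\mathbb E\,q_+^2\le C(1+\mathfrak D/n)^2$.

Next fix $\epsilon\in(0,1)$ and take $t=\lceil25\mathfrak D\epsilon^{-3}\rceil$. Lemma 5 in degree $2t$, with $z=100\epsilon^{-3}$, provides deterministic points $u_1,\dots,u_h$ with
$$\log h\le17\mathfrak D+6D\log(1/\epsilon)\le\epsilon^2t.$$
Suppose that $q_-\le\epsilon$ and $q_+\le1/\epsilon$. The quadratic form $\|u\|^2-\epsilon q(u)$ is then nonnegative on $\mathcal U_I$, with maximum at least $1-\epsilon^2$. Applying the lemma to its $t$-th power, we find $j$ with
$$1-\epsilon q(u_j)\ge(1-\epsilon^2)h^{-1/t}\ge1-2\epsilon^2,$$
that is, $q(u_j)\le2\epsilon$. For each fixed $j$, the chi-square lower tail bound gives this event probability at most $(2e\epsilon)^{n/2}$. Since $n\ge24D$, a union bound gives
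$$\mathbb P(q_-\le\epsilon)\le\min\big\{1,(4e^2e^{68\mathfrak D/n}\epsilon)^{n/4}\big\}+\epsilon^2\,\mathbb E\,q_+^2\le2(\kappa\epsilon)^2,\qquad\kappa=Ce^{68\mathfrak D/n}.$$
Integration gives $\mathbb E\,q_-^{-1}\le3\kappa$. By (9), the risk is at most $C(\mathfrak D/n)e^{68\mathfrak D/n}\le e^{(C+68)\mathfrak D/n}-1$. ∎

## 5 Conclusion

For bounded signals and well-conditioned Gaussian designs, the minimax risk of the LSR model is of order $\min\{d^2,\mathfrak D/n\}$, uniformly in all dimensions and ranks. The parameter count gives the correct rate when the order is bounded and the count is below $\tilde m$, but not in general.

Three limitations remain. We have not optimized the constants. The upper bounds concern a global maximizer of the likelihood and give no efficient algorithm. We also do not determine the sharp dependence on an ill-conditioned design, or on a large radius in nonlinear models; see Chen and Mazumdar (2026) for large signals in unstructured logistic regression.

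## A Supporting Results

### Proof of Lemma 1

Let $O=\sqrt\theta\,v+Z$, where $Z$ is standard Gaussian and independent of everything else. Apply (4) conditionally on $Y$, with reference law $\mathcal N(\sqrt\theta\,\hat v,I)$:
$$\mathbb I(v;O)\le\mathbb I(v;Y)+\mathbb I(v;O\mid Y)\le\mathbb I(v;Y)+\frac\theta2\,\mathbb E\|\hat v-v\|^2.$$
Since the $v_s$ are independent,
$$\mathbb I(v;O)=\mathbb I(v_1,\dots,v_L;O)\ge\sum_s\mathbb I(v_s;O).$$
For a unit vector $u$, the second inequality in (4) with $f(o)=\sqrt\theta\langle u,o\rangle$ gives
$$\mathrm{KL}(\mathbb P_{O|v_s=u}\|\mathbb P_O)\ge\theta-\frac\theta2-\sum_{s'}\Lambda_{s'}(\theta u).$$
Averaging over $u$ and summing over $s$ gives $\mathbb I(v;O)\ge L\theta/2-\Psi(\theta)$. Comparing the two bounds on $\mathbb I(v;O)$ proves the lemma. ∎

### Proof of Lemma 2

We integrate by parts on the orthogonal group; compare Meckes (2008). For $i<j$ let $E_{ij}=e_ie_j^\top-e_je_i^\top$, and let $\partial_{ij}$ be the derivative along $U\mapsto e^{tE_{ij}}U$ at $t=0$. Invariance gives $\mathbb E\,\partial_{ij}f=0$ for smooth $f$. Since $\sum_{i<j}E_{ij}^2=-(m-1)I$, we have $\sum_{i<j}\partial_{ij}^2X=-(m-1)X$. Taking $f=X^{2l+1}\partial_{ij}X$ and summing,
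$$(m-1)\,\mathbb EX^{2l+2}=(2l+1)\,\mathbb E\Big[X^{2l}\sum_{i<j}(\partial_{ij}X)^2\Big].$$

Let $A'=A-XU/\sqrt r$, so that $\|A'\|^2=1-X^2$. Because $\langle U,E_{ij}U\rangle=0$, we have $\partial_{ij}X=\langle A'U^\top,E_{ij}\rangle/\sqrt r$. The matrices $E_{ij}/\sqrt2$ are orthonormal, so $\sum_{i<j}(\partial_{ij}X)^2\le2(1-X^2)/r$. Hence
$$u\,\mathbb EX^{2l+2}\le(4l+2)(\mathbb EX^{2l}-\mathbb EX^{2l+2}),$$
which is the first claim. It implies $\mathbb EX^{2l}\le(2l-1)!!\,(2/u)^l$. The odd moments vanish, so summing the exponential series gives the second claim. ∎

### Proof of Lemma 3

The two sets partition $\{2,\dots,K\}$.

(a) One of them has $\sum_{k\in J}p_k\ge2p/5$. By concavity of the logarithm, for $i\le l$,
$$\log\Big(1+\frac{p_k}{6i}\Big)\ge\frac{5p_k}p\log\Big(1+\frac p{30l}\Big).$$
Thus $f_J(l)\ge2l\log(p/(30l))$. This gives (6), because $15e<41$.

(b) We first show that for integers $1\le l,u\le N$,
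$$\log\binom{l+u}l\ge\frac6{13N}\Big(u\log\frac{eN}u\Big)\Big(l\log\frac{eN}l\Big).\tag{10}$$
By symmetry assume $l\le u$, and put $y=u/N\le1$ and $z=u/l\ge1$. We have $y\log(e/y)\le1$ and $y\log^2(e/y)\le4/e\le\frac{13}{12}\log4$. The product of the two brackets in (10) is therefore
$$Nl\,y\log(e/y)\big(\log(e/y)+\log z\big)\le\tfrac{13}{12}Nl\log(4z)\le\tfrac{13}6Nl\log(1+z).$$
Since $\binom{l+u}l\ge(1+z)^l$, this proves (10).

Take $N=\lfloor(H-p)/52\rfloor$, so that $N\ge p$. Since $p_1\log(ep/p_1)\le p$, one of the two sets satisfies
$$\sum_{k\in J}p_k\log(eN/p_k)\ge(H-p)/2\ge26N.$$
Using $\log(1+x/6)\ge\frac16\log(1+x)$ and then (10), we obtain for $l\le N$
$$f_J(l)\ge\frac16\sum_{k\in J}\log\binom{l+p_k}l\ge2l\log\frac{eN}l.$$
For $l>N$ we have $f_J(l)\ge f_J(N)\ge2N\ge2l\log(eN/l)$. Hence (6) holds whenever $\theta\le2N$. Finally, $2N\ge(H-p)/52\ge H/53$. ∎

### Proof of Lemma 4

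We use three priors of the form $v_s=(U_{K,s}\otimes\dots\otimes U_{1,s})g$, with independent uniform factors and a unit core $g$. In each case, conditions 1 and 2 follow from the construction and (3). It remains to verify condition 3, with $\theta=Q/L$.

*The core.* Take $L=1$, let $W$ consist of the factors, and let $g$ be uniform on the unit sphere. The vector $v_1$ lies in $\mathcal P$, since it is the sum of $S$ equal terms with core $g/S$. The standard bound $\mathbb E\,e^{\theta g_1}\le e^{\theta^2/(2\tilde r)}$ gives $\Psi_W(Q)\le Q^2/(2\tilde r)$. Thus $\tilde r/2$ is admissible.

*One mode.* Fix $k$ and take $L=S$. Choose the core whose mode-$k$ matricization is $G^\top/\sqrt{r_k}$, with $G\in\mathbb O^{(\tilde r/r_k)\times r_k}$. Let $W$ consist of all factors outside mode $k$. The mode-$k$ matricization of $v_s$ is $U_{k,s}F_s^\top/\sqrt{r_k}$, where $F_s=(\bigotimes_{j\ne k}U_{j,s})G$ has orthonormal columns. For any $U'\in\mathbb O^{m_k\times r_k}$,
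$$\big\langle U'F_s^\top/\sqrt{r_k},\ v_{s'}\big\rangle=\langle U'F_s^\top F_{s'},\ U_{k,s'}\rangle/r_k.$$
Given $W$, Lemma 2 therefore yields
$$\Lambda_{s'}(\theta v_s)\le\frac{\theta^2\|F_s^\top F_{s'}\|^2}{r_kp_k}.$$
The squared norm equals $r_k$ when $s=s'$. When $s\ne s'$ its mean is $r_k^2m_k/\tilde m$, by (3) applied to the columns of $G$. Since $m_kr_k\le2p_k$,
$$\mathbb E\,\Psi_W(Q/S)\le\frac{Q^2}{Sp_k}+\frac{2Q^2}{\tilde m}.$$
Thus every $Q\le\min\{Sp_k/8,\ \tilde m/16\}$ is admissible.

*Paired modes.* Order the modes so that $r_1\ge\dots\ge r_K$. Take $L=S$ and $W$ constant. Suppose that $\theta=Q/S$ and one of the sets $J$ of Lemma 3 satisfy (6). The pairs $(k-1,k)$, $k\in J$, are disjoint. Let the core be the outer product of the following blocks:

- for each pair, the $r_{k-1}\times r_k$ matrix $[I_{r_k}\ 0]^\top/\sqrt{r_k}$;
- for each remaining mode, the first basis vector.

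Each $v_s$ is then an outer product of independent blocks of norm one. The block of a pair is $V_kU_k^\top/\sqrt{r_k}$, where $V_k$ consists of the first $r_k$ columns of $U_{k-1}$.

Fix $u$ in the support of $v_s$. It has the same product form, with unit blocks $u_k$. Hence $\rho=\langle u,v_s\rangle$ is a product of independent variables, each bounded by 1 in absolute value. The factor for $k\in J$ is $\langle u_k^\top V_k,U_k\rangle/\sqrt{r_k}$, and $\|u_k^\top V_k\|\le1$. Applying Lemma 2 conditionally on $V_k$ to each such factor gives, for $l\ge1$,
$$\mathbb E\rho^{2l+2}\le\mathbb E\rho^{2l}\prod_{k\in J}\Big(1+\frac{p_k}{6l}\Big)^{-1}.$$
By (3), $\mathbb E\rho^2=1/\tilde m$. Therefore $\mathbb E\rho^{2l+2}\le e^{-f_J(l)}/\tilde m$. By (6), $\theta^{2l}e^{-f_J(l)}\le(2l/e)^{2l}\le(2l)!$. Since $\rho$ is symmetric,
$$\mathbb E\,e^{\theta\rho}\le1+\frac{\theta^2}{\tilde m}\sum_{l\ge0}\frac1{(2l+1)(2l+2)}\le e^{\theta^2/\tilde m}.$$
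It follows that $\Psi(Q/S)\le Q^2/\tilde m$. So $Q$ is admissible provided also that $Q\le\tilde m/4$.

*Combining the priors.* The number $\min\{\tilde m/16,\ Sp/41\}$ is always admissible. If some $p_k>p/5$, use that single mode; otherwise use paired modes and Lemma 3(a). If $H\ge53p$, then $\min\{\tilde m/16,\ SH/2200\}$ is admissible by Lemma 3(b). If $H<53p$, then $H/2200<p/41$, so this term does not affect (5). Together with the core prior, this proves the lemma. ∎

### Proof of Lemma 5

Let $\mathcal F$ be the space of restrictions to $\mathcal U_A$ of homogeneous polynomials of degree $t$, and let $h=\dim\mathcal F$. Divide the parameters of $b'\in\mathcal P$ into $K+1$ groups: the $\tilde r$ core entries and, for each $k$, the $Sm_kr_k\le2Sp_k$ entries of the mode-$k$ factors. The polynomial $f(A(b'-b))$ has degree at most $t$ in each group. If it vanishes identically, then $f$ vanishes on $\mathcal U_A$. Hence
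$$h\le\binom{t+\tilde r}{\tilde r}\prod_k\binom{t+2Sp_k}{2Sp_k}.$$
Each upper entry is at most $3z\mathfrak D_0$. Using $\binom Nj\le(eN/j)^j$ and $x\log(y/x)\le y/e$,
$$\log h\le\tilde r\log\frac{3e\mathfrak D_0}{\tilde r}+2SH+2Sp\log\frac{3\mathfrak D_0}{2Sp}+(\tilde r+2Sp)\log z\le7\mathfrak D_0+2D\log z.$$

We now use Fekete points. Take a basis $f_1,\dots,f_h$ of $\mathcal F$, and choose $u_1,\dots,u_h$ in the compact set $\mathcal U_A$ to maximize $|\det[f_i(u_j)]|$. The maximum is positive. By Cramer's rule, the Lagrange functions $\ell_j\in\mathcal F$ of these points satisfy $|\ell_j|\le1$ on $\mathcal U_A$. The identity $f=\sum_jf(u_j)\ell_j$ proves the first claim.

For the second claim, take $z=2$, $t=\lfloor2\mathfrak D_0\rfloor$ and $f=\langle Z,\cdot\rangle^t$. Then
$$\mathbb E\sup_{\mathcal U_A}\langle Z,u\rangle^2\le(h\,\mathbb E|\xi|^t)^{2/t}\le h^{2/t}\,t\le C\mathfrak D_0.$$
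The same expectation is at most $\tilde m$, because $\mathcal U_A$ lies in a subspace of dimension at most $\tilde m$. ∎

### Proof of Corollary 1

Each of the three classes is a cone that contains the corresponding $\mathcal P$, so Lemma 4 applies to it. The upper bounds use the class only through Lemma 5. The proof of that lemma does not use orthonormality, so it covers CP tensors. It covers block term tensors when the core group is given $S\tilde r$ variables.

It remains to obtain the term $S\tilde r$ in the lower bound for block term tensors. Take $L=S$ and $v_s=F_sg_s$, where $F_s=U_{K,s}\otimes\dots\otimes U_{1,s}$ and the $g_s$ are independent uniform unit vectors. Let $W=(F_s)_s$. Given $W$,
$$\Lambda_{s'}(\theta v_s)\le\frac{\theta^2\|F_{s'}^\top v_s\|^2}{2\tilde r}.$$
The squared norm equals 1 for $s=s'$ and has mean $\tilde r/\tilde m$ otherwise. Thus $\mathbb E\,\Psi_W(Q/S)\le Q^2/(2S\tilde r)+Q^2/(2\tilde m)$, and $\min\{S\tilde r,\tilde m\}/4$ is admissible. The larger of this number and (5) is at least $\min\{\tilde m,\ S\tilde r+SH\}/2204$, and the lower bound proofs apply unchanged. ∎
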